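# Optimal Memory under Temporal Nonstationarity: Random Designs, High Dimensions, and Arbitrary Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Song and Ding (2026) derived an optimal-memory equation for ridge regression under drift. Their derivation assumes that all training windows share one sample second-moment matrix and that a design remainder vanishes. We remove both assumptions. For random, serially dependent, endogenous predictors and a possibly misspecified model, the equation holds after two explicit corrections. It locates the memory that minimizes the actual forecast error to within a bounded number of observations. The uncorrected equation can miss by an arbitrarily large factor. For Gaussian least squares, we find a cubic that gives the optimal memory to within three observations in every dimension. For independent rows, we extend the risk formula to every bounded learner that ignores row order, with a remainder that is sharp up to a constant.

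## 1 Introduction

A forecaster who faces drifting coefficients must decide how much of the past to keep. For ridge regression, Song and Ding (2026, Proposition 3) show that the best window length $h$ solves
$$
V_t/h^2=J_t+\tfrac{h+1}{2}Q_t, \tag{1}
$$
where $V_t$ measures noise, $Q_t$ measures filtered drift, and $J_t$ couples drift with shrinkage bias. This result raises two questions. (1) Which equation governs the forecast error of actual nested windows? (2) Does a comparable formula hold for learners whose training we cannot analyze?

**The existing derivation leaves both questions open.** Equation (1) requires the same sample second-moment matrix in every window, and it measures error on the training design. It also sets to zero a remainder that collects curvature, time imbalance, and endogeneity. The phase boundary of Song and Ding (their Proposition 2) assumes a risk expansion of the same shape. Their extension to trees and networks (their Proposition 4) is informative only if the trained model stays close to a model with frozen features.

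We answer the questions in three steps. First, we expand the forecast error of ridge regression and control the *increments* of the remainder, which lets us locate the optimum to bounded additive error. Second, we solve Gaussian least squares exactly. Third, we compare an arbitrary learner on a drifting window with the same learner on stationary data.

Our contributions are:

- **An optimal-memory equation for actual windows.** Proposition 2, our main result, reduces to (1) in the idealized case. It also proves the expansion that the phase boundary assumes.
- **A high-dimensional equation.** Proposition 3 replaces $h^2(h+1)=2V/Q$ by $h(h-p/2)(h-4p/3)=2V/Q$ for least squares with $p$ Gaussian predictors.
- **Optimal memory without frozen features.** Propositions 4 and 5 need no split margin and no bound on the movement of weights.

## 2 Related Work

**Local change and window selection.** Pesaran and Timmermann (2007) choose windows under breaks. Dahlhaus and Giraitis (1998) and Inoue et al. (2017) obtain asymptotically optimal windows under smooth change. These smooth-change results are first-order asymptotics. Our bound is additive and holds in finite samples.

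**Finite-sample corrections.** Persistent endogenous predictors bias regression coefficients (Stambaugh, 1999). Taylor and cumulant expansions for dependent data are classical (Brillinger, 1975; Bao and Ullah, 2007), and we use that method. We add a dimension-free bound on how the remainder changes when the window grows by one observation.

**High-dimensional regression under shift.** Yang et al. (2020) compute limiting risks for pooled samples from different models. Coqueret and Laguerre (2025) treat a change between training and testing, and Singh (2026) studies forgetting rates for streaming ridge regression. Our least-squares formula concerns a continuously drifting window and is exact at each sample size.

**General learners under drift.** Mohri and Muñoz Medina (2012), Capponi et al. (2025), and Brock and Nagler (2026) bound the risk of empirical risk minimizers from above. An upper bound does not determine an optimal memory or a ranking. We obtain a two-sided formula by using the permutation-mixture inequality of Han and Niles-Weed (2024). That inequality is theirs, and it is refined in Liang and Han (2025) and Han and Niles-Weed (2026).

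## 3 Forecast Risk and Memory

We treat ridge regression in Sections 3.1 and 3.2, least squares in Section 3.3, and general learners in Section 3.4. The forecast date is $t$, the index $j$ is the lag, and $\mu_h=(h+1)/2$. We write $X^\circ=X-\mathrm EX$. Appendix A contains all proofs.

### 3.1 Ridge risk under arbitrary nonstationarity

Let $S_j=x_{t-j}x_{t-j}^\top$, $b_j=x_{t-j}y_{t-j}$, and $W_j=(S_j,b_j)$, with $\|W_j\|^2=\|S_j\|_F^2+\|b_j\|^2$. The proofs do not need $S_j$ to have rank one, so each date may also supply an average over several rows.

A bar denotes an average over $j\ge1$ with weights $w_{h,j}$. These are either the window weights $h^{-1}\mathbf 1\{j\le h\}$ or the exponential weights $h^{-1}(1-1/h)^{j-1}$. For $\lambda>0$, the estimator and its forecast error are
$$
\widehat\beta_h=(\bar S+\lambda I)^{-1}\bar b,\qquad \mathcal E(h)=\mathrm E(y_t-x_t^\top\widehat\beta_h)^2 .
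$$
The test observation may depend on the training data.

**Assumption A.** For all $j\ge0$, $\mathrm E\|W_j\|^{20}\le N^{20}$. For all $j$ and $k\ge1$, the joint law of $(W_i)_{i\le j}$ and $(W_i)_{i\ge j+k}$ is within total variation distance $Te^{-k/T}$ of the product of their laws.

This mixing condition permits breaks, curved coefficient paths, and covariance drift. Let $\Sigma=\mathrm ES_0$, let $\beta$ solve $\Sigma\beta=\mathrm Eb_0$, and write $\langle u,v\rangle_\Sigma=u^\top\Sigma v$. Define
$$
A_h=(\mathrm E\bar S+\lambda I)^{-1},\qquad \theta_h=A_h\mathrm E\bar b,\qquad \zeta_h=A_h(\bar b-\bar S\theta_h)^\circ .
$$

**Proposition 1 (risk expansion).** Under Assumption A, for all $h\ge1$,
$$
\begin{aligned}
\mathcal E(h)={}&\mathrm E(y_t-x_t^\top\beta)^2+\|\beta-\theta_h\|_\Sigma^2+\mathrm E\|\zeta_h\|_\Sigma^2\\
&+2\mathrm E\langle\beta-\theta_h,A_h\bar S^\circ\zeta_h\rangle_\Sigma-2\mathrm E[(b_0-S_0\theta_h)^\top\zeta_h]+e(h),
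\end{aligned}\tag{2}
$$
where
$$
|e(h)|\le C/h^2,\qquad |e(h+1)-e(h)|\le C/h^3. \tag{3}
$$
The constant $C$ depends only on $(N,T,\lambda)$.

The second bound matters because $V/h$ has curvature of order $h^{-3}$. A remainder with increments of that order moves the optimum by only a bounded amount.

### 3.2 Optimal memory for ridge regression

We now use window weights and linear drift. Let $H$ be the longest available history, and suppose
$$
b_j=c_j-j\dot c_j\qquad(0\le j\le H),
$$
where $(S_j,c_j,H\dot c_j)_{j\in\mathbb Z}$ is stationary and satisfies Assumption A. The factor $H$ says that the total drift over the history is bounded. The model $y_{t-j}=x_{t-j}^\top(\beta-j\dot\beta)+\varepsilon_{t-j}$ has $c_j=S_j\beta+x_{t-j}\varepsilon_{t-j}$ and $\dot c_j=S_j\dot\beta$. We do not require this linear specification.

In general, let $\dot\beta$ solve $\Sigma\dot\beta=\mathrm E\dot c_0$, and put
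$$
A=(\Sigma+\lambda I)^{-1},\quad G=A\Sigma,\quad r=(I-G)\beta,\quad J=\langle r,G\dot\beta\rangle_\Sigma,\quad Q=\|G\dot\beta\|_\Sigma^2 .
$$
Define the centered sequences
$$
\xi_j=A(c_j-S_jG\beta)^\circ,\quad \nu_j=A\dot c_j^\circ,\quad \eta_j=AS_j^\circ G\dot\beta,\quad \dot\xi_j=\nu_j-\eta_j .
$$
The corrected coefficients are
$$
V^*=\sum_{k\in\mathbb Z}\mathrm E\big\{\langle\xi_0,\xi_k\rangle_\Sigma+2\langle r,AS_0^\circ\xi_k\rangle_\Sigma\big\}-2\sum_{k\ge1}\mathrm E\,\xi_0^\top A^{-1}\xi_k,
$$
$$
\begin{aligned}
J^*=J&+\sum_{k\in\mathbb Z}\mathrm E\big\{\tfrac14\langle\dot\xi_0,\dot\xi_k\rangle_\Sigma+\tfrac1{12}\langle\nu_0,\nu_k\rangle_\Sigma-\tfrac12\langle G\dot\beta,AS_0^\circ\dot\xi_k\rangle_\Sigma\big\}\\
&-\tfrac12\sum_{k\ge1}\mathrm E\,\eta_0^\top A^{-1}\eta_k .
\end{aligned}
$$
The sums over $k\ge1$ come from dependence between the test observation and the window. The term with coefficient $1/12$ is the cost of time imbalance.

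**Proposition 2 (optimal memory under random design).** For $1\le h\le H$,
$$
\mathcal E(h)=B^*+2\mu_hJ^*+\mu_h^2Q+V^*/h+e(h). \tag{4}
$$
Here $B^*$ does not depend on $h$ and is within $C/H$ of $\mathrm E(y_t-x_t^\top G\beta)^2$. The remainder obeys (3) on this range, with $C=C(N,T,\lambda)$.

Suppose $V^*>0$. Let $h^*$ be the unique positive solution of
$$
\boxed{\,V^*/(h^*)^2=J^*+\tfrac{h^*+1}{2}Q,\,} \tag{5}
$$
with $h^*=\infty$ if there is none. Set $d=2+16C/V^*$. Then, for integers $h<H$,
$$
\mathcal E(h+1)<\mathcal E(h)\ \text{ if }d\le h\le h^*-d,\qquad
\mathcal E(h+1)>\mathcal E(h)\ \text{ if }h\ge h^*+d .
$$
Hence every minimizer of $\mathcal E$ over $d\le h\le H$ lies within $d+1$ of $\min(h^*,H)$.

**The error stays bounded as the drift slows and $h^*$ diverges.** The dimension enters $C$ only through $N$ and $T$, so the bound covers normalized feature maps of any width.

To recover (1), take $S_j\equiv\Sigma$, $\dot c_j\equiv\Sigma\dot\beta$, and independent $c_j$ with covariance $\kappa\sigma^2\Sigma$. Then $V^*=\kappa\sigma^2\operatorname{tr}G^2=V_t$, $J^*=J_t$, and $e\equiv0$. In general, (4) supplies the expansion assumed in the phase boundary of Song and Ding. In their notation, $V_k=V^*$, $K_k=J^*+Q/2$, $W_k=Q/4$, and $r_k(h)=C/h^2$.

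### 3.3 Exact risk and optimal memory in high dimensions

The constant $C$ grows as the penalty vanishes or the total predictor variance grows. We solve this regime for least squares.

Let the predictors be i.i.d. $\mathcal N(0,\Sigma)$ in $\mathbb R^p$, with $\Sigma\succ0$. Let $y_{t-j}=x_{t-j}^\top(\beta-j\dot\beta)+\varepsilon_{t-j}$. The errors are i.i.d., centered, independent of the predictors, and have variance $\sigma^2>0$. Take $\lambda=0$, and put $V=\sigma^2p$ and $Q=\|\dot\beta\|_\Sigma^2>0$.

**Proposition 3 (least squares in every dimension).** For $h\ge p+2$,
$$
\mathcal E(h)=\sigma^2+\frac{V}{h-p-1}+\mu_h^2Q+\frac{Q(h+1)}{12(h+2)}\Big\{h-2+\frac{h(hp-2)}{h-p-1}\Big\}. \tag{6}
$$
This function is strictly convex. Every integer minimizer lies in $(h^*-1,h^*+3)$, where $h^*$ is the largest root of
$$
\boxed{\,h\,(h-p/2)\,(h-4p/3)=2V/Q.\,} \tag{7}
$$

Thus **the optimal memory exceeds $4p/3-1$ however fast the coefficients drift.** In contrast, the solution of (1) tends to zero as $Q$ grows.

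### 3.4 Transfer bounds and optimal memory for arbitrary learners

Call a randomized learner *order-blind* if permuting the training rows leaves the law of its forecast function $\widehat f$ unchanged. Any algorithm that first shuffles its rows is order-blind. This includes exact-greedy boosting, random forests, and fully trained networks.

Assume that the rows are independent and share one predictor distribution, with $L_2$ norm $\|\cdot\|$. The row at lag $j$ has law $P_j$ and regression function $m_j=m_0-j\dot m$. Put $q=\|\dot m\|$, and assume
$$
\chi^2(P_j\|P_k)\le\Lambda\|m_j-m_k\|^2\quad(j,k\le H),\qquad \|\widehat f-m_0\|\le M .
$$
The first condition holds, for example, with Gaussian noise and bounded regression functions. The second then holds for clipped forecasts. The excess risk is $\mathcal L(h)=\mathrm E\|\widehat f-m_0\|^2$.

Our surrogate is the same learner trained on $h$ i.i.d. rows from $\bar P_h=h^{-1}\sum_{j=1}^hP_j$. This stationary problem has regression function $\bar m_h=m_0-\mu_h\dot m$. Write $\mathrm E^0$ for its expectation, and define its learning curve, cross-term, and instability:
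$$
R_h=\mathrm E^0\|\widehat f-\bar m_h\|^2,\quad J_h=\mathrm E^0\langle\bar m_h-\widehat f,\dot m\rangle,\quad U_h=\mathrm E^0\|\widehat f-\mathrm E^0\widehat f\|^2 .
$$
Set $\mathcal L^0(h)=R_h+2\mu_hJ_h+\mu_h^2q^2$. Finally, put $D=\Lambda q^2H^2$ and $\gamma=40M\Lambda(1+D)^{(1+D)/2}$.

**Proposition 4 (transfer bound).** For every order-blind learner and every $h\le H$,
$$
\boxed{\,|\mathcal L(h)-\mathcal L^0(h)|\le\gamma\,\mu_h^2q^2\sqrt{U_h}.\,} \tag{8}
$$
The order is sharp. For any $h=H\ge2$, $0<q\le1/h$, and $0<\vartheta\le1$, there is an example with $M=\Lambda=2$, $U_h\le\vartheta^2$, and $\mathcal L(h)-\mathcal L^0(h)\ge\mu_h^2q^2\vartheta/30$.

So **the remainder is negligible relative to the drift penalty whenever the learner's instability vanishes.** Two learners keep their surrogate ranking whenever the surrogate gap exceeds the sum of their two bounds (8).

**Proposition 5 (optimal memory from the learning curve).**

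(a) Let $\epsilon=\max_{h\le H}\min\{\mu_hq,\sqrt{R_h}\}$, and suppose $\gamma\epsilon\le1/4$. Every minimizer $h^0$ of $\mathcal L^0$ satisfies
$$
\mathcal L(h^0)\le(1+8\gamma\epsilon)\min_{h\le H}\mathcal L(h)+8\gamma\epsilon^3 .
$$

(b) Let $q\to0$ with $H=\lfloor1/q\rfloor$ and $M,\Lambda$ fixed. Suppose that, for some $\alpha>0$, $h^\alpha R_h$ is bounded above and away from zero, uniformly in $q$ and $h\le H$. Suppose also that $h^\alpha R_h\to V_0$ and $h^{\alpha/2}J_h/q\to J_0$ whenever $h\to\infty$ and $qh\to0$. Then every minimizer of $\mathcal L$ is asymptotic to
$$
(z/q)^{2/(2+\alpha)},\qquad z=\sqrt{(1-\tfrac\alpha2)^2J_0^2+2\alpha V_0}-(1-\tfrac\alpha2)J_0 .
$$

The case $\alpha=1$, $J_0=0$ gives the cube-root rule $(2V_0/q^2)^{1/3}$. Other learning curves change the exponent of $q$ from $-2/3$ to $-2/(2+\alpha)$.

## 4 Worked Examples

### 4.1 A persistent endogenous predictor

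**Design.** Let $x_{s+1}=\phi x_s+u_{s+1}$ be a scalar stationary Gaussian process with unit variance. The pairs $(\varepsilon_s,u_{s+1})$ are i.i.d. centered Gaussian, with $\operatorname{Var}\varepsilon_s=\sigma^2$ and covariance $\varrho$. Let $y_{t-j}=x_{t-j}(\beta-j\dot\beta)+\varepsilon_{t-j}$ with $\beta\ne0$. Put $g=1/(1+\lambda)$, so that $r=(1-g)\beta$ and $V_t=g^2\sigma^2$.

**Results.** Here $\xi=g\{r(x^2-1)+x\varepsilon\}$, and $x_s\varepsilon_s$ is a martingale difference. We have $\operatorname{Cov}(x_{s+k}^2,x_s^2)=2\phi^{2|k|}$. Also, $\operatorname{Cov}(x_{s+k}^2,x_s\varepsilon_s)$ equals $2\varrho\phi^{2k-1}$ for $k\ge1$ and zero otherwise. Summing gives
$$
V^*=V_t+\frac{r^2\{6g^2(1+\phi^2)-4g\phi^2\}+4g(2g-1)r\varrho\phi}{1-\phi^2}.
$$
Take $g=1/2$ and let $\dot\beta\to0$ with $\beta\dot\beta>0$. The root of (5) then exceeds the root of (1) by the limiting factor $\sqrt{V^*/V_t}$, which diverges as $\phi\to1$.

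If instead $g<1/3$, $\varrho=0$, and $\phi$ is near one, then $V^*<0$. Longer windows eventually hurt even without drift, so the condition $V^*>0$ is a real restriction.

### 4.2 Drift outside the fitted features

**Design.** Let the rows have i.i.d. Gaussian predictors, and let $y_{t-j}=-j\tau v_{t-j}+\varepsilon_{t-j}$. The omitted variable $v\sim\mathcal N(0,1)$ and the noise $\varepsilon\sim\mathcal N(0,\sigma^2)$ are independent of everything else.

**Results.** Here $J=Q=0$, so the idealized risk favors the longest history. However, $V^*=\sigma^2\operatorname{tr}G^2$ and $J^*=\tau^2\operatorname{tr}G^2/3$. With $H=\lceil4\sigma/\tau\rceil$, Proposition 2 gives the optimal memory $\sqrt3\,\sigma/\tau+O(1)$ as $\tau\to0$.

### 4.3 Many predictors

**Design.** Take least squares with $p=129$ Gaussian predictors, and choose $V/Q$ so that (1) gives $h=200$.

**Results.** Equation (7) gives $h^*\approx292.5$. The true optimum therefore lies between 292 and 295.

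## 5 Conclusion

The form of the ridge memory equation survives random design, serial dependence, endogeneity, and misspecification. Its variance coefficient and cross-term change, and the corrected equation is accurate to a bounded number of observations. For Gaussian least squares, the dimension imposes a floor on the optimal memory. For order-blind learners, stationary behavior determines the drifting risk up to a sharp remainder.

**Limitations and future work.** We do not evaluate the constant in Proposition 2, and that result does not compare the optimum with windows shorter than $d$. Proposition 3 does not cover positive penalties. Propositions 4 and 5 require independent rows, which excludes overlapping input contexts. They take the stationary learning curve as an input, and we do not compute that curve for particular trees or networks. Estimating the coefficients of these equations from data is a separate problem.

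## References

- Bao, Y. and Ullah, A. (2007). The second-order bias and mean squared error of estimators in time-series models. *Journal of Econometrics* 140.
- Brillinger, D. R. (1975). *Time Series: Data Analysis and Theory*. Holt, Rinehart and Winston.
- Brock, T. and Nagler, T. (2026). Beyond discrepancy: Oracle drift in nonstationary weighted risk minimization. arXiv:2610.13598.
- Capponi, A., Huang, C., Sidaoui, J. A., Wang, K., and Zou, J. (2025). The nonstationarity-complexity tradeoff in return prediction. arXiv:2512.23596.
- Coqueret, G. and Laguerre, M. (2025). Overparametrized models with posterior drift. arXiv:2506.23619.
- Dahlhaus, R. and Giraitis, L. (1998). On the optimal segment length for parameter estimates for locally stationary time series. *Journal of Time Series Analysis* 19.
- Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341, version of September 2024.
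- Han, Y. and Niles-Weed, J. (2026). Elementary symmetric polynomial inequalities for centered vectors and matrices. arXiv:2607.23836.
- Inoue, A., Jin, L., and Rossi, B. (2017). Rolling window selection for out-of-sample forecasting with time-varying parameters. *Journal of Econometrics* 196.
- Liang, Y. and Han, Y. (2025). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.
- Mohri, M. and Muñoz Medina, A. (2012). New analysis and algorithm for learning with drifting distributions. arXiv:1205.4343.
- Pesaran, M. H. and Timmermann, A. (2007). Selection of estimation window in the presence of breaks. *Journal of Econometrics* 137.
- Singh, M. S. (2026). Finite-cadence refresh equilibria for streaming prior-anchored ridge. arXiv:2611.14586.
- Song, D. and Ding, X. (2026). Decomposing rank reversals under temporal nonstationarity: Alignment, aggressiveness, and instability. arXiv:2611.04116.
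- Stambaugh, R. F. (1999). Predictive regressions. *Journal of Financial Economics* 54.
- Yang, F., Zhang, H. R., Wu, S., Ré, C., and Su, W. J. (2020). Precise high-dimensional asymptotics for quantifying heterogeneous transfers. arXiv:2010.11750.

## Appendix A: Theoretical Results and Proofs

The four subsections follow those of Section 3. In A.1 and A.2, constants depend only on $(N,T,\lambda)$.

### A.1 Ridge risk under arbitrary nonstationarity

Multilinear maps carry the operator norm, and tensors carry its dual, the projective norm. The projective norm is submultiplicative under $\otimes$ and is invariant under reordering of factors. It satisfies $\|\mathrm E\,X_1\otimes\cdots\otimes X_k\|\le\mathrm E\prod_i\|X_i\|$ in every dimension.

Write $a\in\mathcal O_k$ if $\|a_h\|\le Ch^{-k}$ and $\|a_{h+1}-a_h\|\le Ch^{-k-1}$. A product of members of $\mathcal O_k$ and $\mathcal O_l$ lies in $\mathcal O_{k+l}$. Any sequence bounded by $Ch^{-k-1}$ lies in $\mathcal O_k$. Condition (3) says that $e\in\mathcal O_2$.

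Both weight families sum to one and satisfy
$$
w_{h,j}\le\frac1h,\qquad |w_{h+1,j}-w_{h,j}|\le\frac j{h^2},\qquad \sum_j|w_{h+1,j}-w_{h,j}|\le\frac2h. \tag{9}
$$
For exponential weights, the second bound holds because $s\mapsto s(1-s)^{j-1}$ is $j$-Lipschitz on $[0,1]$. The third follows from $w_{h,j}\le(1+1/h)w_{h+1,j}$. In particular, $\mathrm E\bar W\in\mathcal O_0$. Put $\delta=\bar W^\circ$.

**Lemma A.1 (moments and increments).** We have $\mathrm E\delta^{\otimes k}\in\mathcal O_{\lceil k/2\rceil}$ for $2\le k\le10$, and $\mathrm E[W_0^\circ\otimes\delta^{\otimes k}]\in\mathcal O_2$ for $2\le k\le5$.

**Proof.** We first show that, for $2\le n\le10$,
$$
\|\operatorname{cum}(W_{j_1},\dots,W_{j_n})\|\le C\exp\{-(\max_ij_i-\min_ij_i)/C\}. \tag{10}
$$
If all lags coincide, the moment bound suffices. Otherwise, split the lags at their largest gap $\ell$, which is at least one ninth of their range. Let $P$ be the joint law, and let $P'$ be the product of the laws of the two groups. The cumulant vanishes under $P'$. By the Cauchy–Schwarz and Hölder inequalities, a moment tensor of order $k\le10$ differs between the two laws by at most
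$$
\int\prod_{i=1}^k\|W_{j_i}\|\,d|P-P'|\le(2N^{2k})^{1/2}(2Te^{-\ell/T})^{1/2}.
$$
The cumulant is a fixed polynomial in these bounded tensors, so (10) follows.

The $n$th cumulant of $\delta$ is
$$
\sum_{j_1,\dots,j_n}w_{h,j_1}\cdots w_{h,j_n}\operatorname{cum}(W_{j_1},\dots,W_{j_n}).
$$
With one index fixed, the bounds (10) have a bounded sum over the others. Hence this cumulant is $O(h^{1-n})$. For its increment, we change the weights one factor at a time and use the third bound in (9), which gives $O(h^{-n})$. Thus it lies in $\mathcal O_{n-1}$.

In the joint cumulant of $W_0$ with $n$ copies of $\delta$, the summands decay as $\exp(-\max_ij_i/C)$. The first two bounds in (9) place it in $\mathcal O_n$.

A centered moment is a sum of products of cumulants over partitions without singletons. For $\mathrm E\delta^{\otimes k}$ there are at most $\lfloor k/2\rfloor$ blocks, which gives the first claim. For the second claim, either the block of $W_0^\circ$ contains at least two copies of $\delta$, or it contains one and there is another block. Both cases give $\mathcal O_2$. ∎

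**Proof of Proposition 1.** For $w=(S,b)$ with $S\succeq0$, let $\theta(w)=(S+\lambda I)^{-1}b$ and $F(w)=(\theta\theta^\top,-2\theta)$. Then
$$
\mathcal E(h)=\mathrm Ey_t^2+\mathrm E\langle W_0,F(\bar W)\rangle .
$$
Because $\|(S+\lambda I)^{-1}\|_{\rm op}\le1/\lambda$, the derivatives of $F$ of order at most six have norm at most $C(1+\|w\|)^2$ on this convex domain. Hence $F^{(k)}(\mathrm E\bar W)\in\mathcal O_0$ for $k\le5$.

Expand $F$ to order five about $\mathrm E\bar W$. Lemma A.1 gives $\mathrm E\|\delta\|^{10}\le Ch^{-5}$. By Hölder's inequality, the Taylor remainder contributes at most
$$
C\,\mathrm E[\|W_0\|(1+\|\delta\|)^2\|\delta\|^6]\le Ch^{-3},
$$
so it lies in $\mathcal O_2$.

Next, split $W_0=\mathrm EW_0+W_0^\circ$. By Lemma A.1, every term vanishes or lies in $\mathcal O_2$, except orders zero and two for $\mathrm EW_0$ and order one for $W_0^\circ$. The resolvent identity gives
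$$
\theta(\mathrm E\bar W+\delta)=\theta_h+\zeta_h-A_h\bar S^\circ\zeta_h+\text{terms of order at least three in }\delta .
$$
Order zero yields the first two terms of (2). Order two yields the next two. Order one for $W_0^\circ$ yields $-2\mathrm E[(b_0^\circ-S_0^\circ\theta_h)^\top\zeta_h]$, which is the fifth term because $\mathrm E\zeta_h=0$. ∎

### A.2 Optimal memory for ridge regression

**Proof of Proposition 2.** The pairs $(S_j,c_j-j\dot c_j)$ for $j\le H$, extended by zero for $j>H$, satisfy Assumption A with $2N$ in place of $N$. So (2) applies, with $A_h=A$ and
$$
\beta-\theta_h=r+\mu_hG\dot\beta,\qquad
\zeta_h=\frac1h\sum_{j=1}^h\{\xi_j-\mu_h\dot\xi_j-(j-\mu_h)\nu_j\}.
$$
The first two terms of (2) sum to $\mathrm E(y_t-x_t^\top G\beta)^2+2\mu_hJ+\mu_h^2Q$. The fifth term equals
$$
-\frac2h\sum_{j=1}^h\mathrm E\,(\xi_0+\mu_h\eta_0)^\top A^{-1}(\xi_j+\mu_h\eta_j-j\nu_j). \tag{11}
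$$
The third and fourth terms are double sums of stationary covariances. Fix $|k|<h$, put $n=h-|k|$, and sum over the pairs $(i,j)\in\{1,\dots,h\}^2$ with $j-i=k$:
$$
\sum1=n,\qquad\sum(j-\mu_h)=\frac{nk}2,\qquad\sum(i-\mu_h)(j-\mu_h)=n\Big(\frac{n^2-1}{12}-\frac{k^2}4\Big). \tag{12}
$$
The covariances decay geometrically by (10). We may therefore extend the sums to all $k\in\mathbb Z$, and the sum in (11) to all $j\ge1$, at a cost of $O(h^{-3})$. The three terms then become Laurent polynomials in $h$.

Call $G\dot\beta$, $\dot\xi$, $\nu$, and $\eta$ drift factors. Each has size $O(1/H)$, while $\Sigma r$ and $G\beta=A\mathrm Ec_0$ are bounded. By (11) and (12), the part with $m\in\{0,1,2\}$ drift factors has coefficients $O(H^{-m})$ and degree at most $m-1$. Since $h\le H$, its monomials of degree at most $m-2$ lie in $\mathcal O_2$. The monomials of degree $m-1$ are as follows.

- For $m=0$, the monomial is $V^*/h$.
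- For $m=1$, it is a constant of size $O(1/H)$.
- For $m=2$, the products containing $\mu_h^2$ contribute through $\mu_h^2/h=h/4+O(1)$. They give the three sums in $J^*$ with coefficients $\frac14$, $-\frac12$, and $-\frac12$. The last identity in (12) gives the sum with coefficient $\frac1{12}$. The remaining products have degree at most zero, by (11) and the middle identity in (12). The monomial is thus $(J^*-J)h$.

Since $J^*-J=O(H^{-2})$, collecting the constants in $B^*$ proves (4).

Now let $\Psi(s)=V^*/s+(s+1)J^*+(s+1)^2Q/4$ with $V^*>0$. Its derivative is strictly increasing, and (5) says that $\Psi'(h^*)=0$. If $h^*$ is finite, then
$$
\Psi'(s)=V^*\{(h^*)^{-2}-s^{-2}\}+(s-h^*)Q/2 .
$$
Hence $\Psi'(s)$ has the sign of $s-h^*$, and $|\Psi'(s)|\ge V^*|1-s/h^*|/s^2$. If there is no root, then $Q=0$ and $J^*\le0$, and both conclusions hold with $h^*=\infty$.

Put $d_0=d-1$. If $s\ge d_0$ and $|s-h^*|\ge d_0$, then
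$$
|1-s/h^*|\ge \frac{d_0}{s+d_0}\ge \frac{d_0}{2s}.
$$
In both ranges of the proposition, these conditions hold for all $s\in[h,h+1]$. Since $s\le2h$,
$$
|\Psi(h+1)-\Psi(h)|\ge\frac{V^*d_0}{16h^3}>\frac C{h^3}\ge|e(h+1)-e(h)| .
$$
The increments of $\mathcal E$ and $\Psi$ therefore have the same sign. It follows that a minimizer either equals $H$ or exceeds $h^*-d$, and that it is below $h^*+d+1$. ∎

### A.3 Exact risk and optimal memory in high dimensions

**Proof of Proposition 3.** Least-squares forecasts are invariant under invertible linear maps of the predictors, so take $\Sigma=I$. Let $X$ be the $h\times p$ design, $\Omega=X^\top X$, and $L=\operatorname{diag}(j-\mu_h)$. Then
$$
\widehat\beta_h-\beta=-\mu_h\dot\beta-\Omega^{-1}X^\top LX\dot\beta+\Omega^{-1}X^\top\varepsilon .
$$
The last term is centered given $X$. It contributes $\sigma^2\mathrm E\operatorname{tr}\Omega^{-1}=V/(h-p-1)$, by the inverse Wishart mean.

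The matrix $O=X\Omega^{-1/2}$ is a uniformly distributed orthonormal frame, independent of $\Omega$. The middle term is $-\Omega^{-1/2}K\Omega^{1/2}\dot\beta$, where $K=O^\top LO$. This $K$ is a corner of a uniformly rotated copy of the traceless matrix $L$. Orthogonal invariance gives $\mathrm EK=0$ and
$$
\mathrm EK_{ab}K_{cd}=\omega\big(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}-\tfrac2h\delta_{ab}\delta_{cd}\big),\qquad
\omega=\frac{\operatorname{tr}L^2}{h^2+h-2}=\frac{h(h+1)}{12(h+2)} .
$$
Here the trace of the full rotated matrix fixes the coefficient $2/h$, and its Frobenius norm fixes $\omega$. The middle term is thus centered. By rotation invariance, its mean square is
$$
\frac Qp\,\mathrm E\operatorname{tr}(\Omega^{-1}K\Omega K)=\frac{Q\omega}p\Big\{p-\frac{2p}h+\mathrm E[\operatorname{tr}\Omega\operatorname{tr}\Omega^{-1}]\Big\}.
$$
The variable $\operatorname{tr}\Omega\sim\chi^2_{hp}$ is independent of $\Omega/\operatorname{tr}\Omega$, and its reciprocal has mean $1/(hp-2)$. Hence $\mathrm E[\operatorname{tr}\Omega\operatorname{tr}\Omega^{-1}]=(hp-2)p/(h-p-1)$. This proves (6).

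Put $k=p+1$, $a=kp^2-4k/(k+2)$, and $a'=8(k+1)/(k+2)$. Then $p^3-1\le a\le p^3+p^2$. Partial fractions give
$$
\mathcal E(h)=\text{const}+\frac{Q(h+1)^2}4+\frac{Qkh}{12}+\frac{V+Qa/12}{h-k}+\frac{Qa'}{12(h+2)} .
$$
This is strictly convex on $h>k$ and diverges at both ends. Its derivative has the sign of $\Pi(h)-2V/Q$, where
$$
\Pi(h)=(h-k)^2\Big\{h+1+\frac k6-\frac{a'}{6(h+2)^2}\Big\}-\frac a6 .
$$
With $u=h-p$ and $v=h+p/6\ge u$, the cubic in (7) is $\Pi_0(h)=u^2v-p^3/6$. For $u\ge1$,
$$
\Pi(h)-\Pi_0(h)\le\tfrac76(u-1)^2-(2u-1)u+\tfrac16<0 .
$$
For $h\ge4p/3$, we have $2uv\ge p^2$, and so
$$
\Pi(h+2)-\Pi_0(h)\ge(2u+1)v-p^2/6>0 .
$$
Since $h^*>4p/3$, the real minimizer lies in $(h^*,h^*+2)$. If $h^*\le k$, the lower bound is immediate. By convexity, an integer minimizer is a neighbor of the real one. ∎

### A.4 Transfer bounds and optimal memory for arbitrary learners

We use the following result. It is Theorem 1.2 of Han and Niles-Weed (2024), with the $\chi^2$ capacity bounded by the $\chi^2$ diameter.

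**Lemma A.2 (Han and Niles-Weed).** Suppose $\chi^2(P_j\|P_k)\le\Delta$ for all $j,k\le h$. Let $\mathbb P$ be the law of a uniformly shuffled draw from $P_1\otimes\cdots\otimes P_h$. Then
$$
\chi^2(\mathbb P\|\bar P_h^{\otimes h})\le\min\Big\{10\sum_{\ell=2}^h\Delta^\ell,\ (1+\Delta)^{1+\Delta}-1\Big\}.
$$

**Proof of Proposition 4.** Using the first bound for $\Delta\le1/2$ and the second otherwise, the divergence is at most $25\Delta^2(1+\Delta)^{1+\Delta}$. We may take $\Delta=\Lambda q^2(h-1)^2\le\min\{4\Lambda\mu_h^2q^2,D\}$. Appending the learner's independent random seed does not change the divergence.

Let $\ell=\|\widehat f-m_0\|^2$. Order-blindness gives $\mathcal L(h)=\mathrm E_{\mathbb P}\ell$, and expanding the square gives $\mathcal L^0(h)=\mathrm E^0\ell$. For an independent copy $\widehat f'$,
$$
\operatorname{Var}^0\ell=\tfrac12\mathrm E^0(\ell-\ell')^2\le2M^2\,\mathrm E^0\|\widehat f-\widehat f'\|^2=4M^2U_h .
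$$
The Cauchy–Schwarz inequality gives $|\mathrm E_{\mathbb P}\ell-\mathrm E^0\ell|^2\le\chi^2(\mathbb P\|\bar P_h^{\otimes h})\operatorname{Var}^0\ell$. This proves (8).

For sharpness, take no predictors and $y_{t-j}\sim\mathcal N(-jq,1)$. Then $\Lambda=2$ is valid, because $e^s-1\le2s$ on $[0,1]$. Let
$$
\widehat f=1+\vartheta\cos Y,\qquad Y=\sqrt h(\bar y+\mu_hq).
$$
Under drift, $Y$ is standard normal. Under the surrogate, $Y$ is a standard normal plus the independent symmetric variable $Z=h^{-1/2}q\sum_{i=1}^h(\mu_h-j_i)$, with i.i.d. uniform lags $j_i$. Therefore
$$
\mathcal L-\mathcal L^0=2\vartheta e^{-1/2}(1-\mathrm E\cos Z)+\tfrac12\vartheta^2e^{-2}(1-\mathrm E\cos2Z).
$$
Put $v=q^2(h^2-1)/12$, so that $\mu_h^2q^2/9\le v\le1/12$. Since $0\le\cos s\le1-s^2/3$ for $|s|\le1$,
$$
\mathrm E\cos Z\le\{1-v/(3h)\}^h\le e^{-v/3}\le1-v/4 .
$$
The gap is at least $\vartheta e^{-1/2}\mu_h^2q^2/18\ge\vartheta\mu_h^2q^2/30$. ∎

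**Proof of Proposition 5.** Put $a=\sqrt{R_h}$ and $b=\mu_hq$. Then $U_h\le a^2$, and the triangle inequality gives $\mathcal L^0\ge(a-b)^2$.

(a) We have $\min(a,b)\le\epsilon$ and $\max(a,b)\le\sqrt{\mathcal L^0}+\epsilon$. By (8),
$$
|\mathcal L-\mathcal L^0|\le\gamma ab^2\le2\gamma\epsilon(\mathcal L^0+\epsilon^2).
$$
Applying this at $h^0$ and at any other $h$ gives
$$
\mathcal L(h^0)+\epsilon^2\le\frac{1+2\gamma\epsilon}{1-2\gamma\epsilon}\{\mathcal L(h)+\epsilon^2\}.
$$
The fraction is at most $1+8\gamma\epsilon$.

(b) Here $D\le\Lambda$, so $\gamma$ is bounded. Let $n=q^{-2/(2+\alpha)}$ and $u=h/n$. By (8), uniformly for $u$ in compact subsets of $(0,\infty)$,
$$
n^\alpha\mathcal L(h)=\Phi(u)+o(1),\qquad\Phi(u)=V_0u^{-\alpha}+J_0u^{1-\alpha/2}+u^2/4 .
$$
With $s=u^{1+\alpha/2}$, we have $u^{1+\alpha}\Phi'(u)=s^2/2+(1-\alpha/2)J_0s-\alpha V_0$. This quadratic has the single positive root $z$. So $\Phi$ has the unique minimizer $z^{2/(2+\alpha)}$.

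It remains to exclude small and large $u$. We have $\mathcal L\ge(a-b)^2-\gamma ab^2$, the quantity $a$ is bounded, and $b/a$ is of order $u^{1+\alpha/2}$ uniformly.

- For sufficiently small $u$, we get $\mathcal L\ge a^2/8$, so $n^\alpha\mathcal L\ge cu^{-\alpha}$ for a fixed $c>0$.
- For sufficiently large $u$, we have $a\le b/2$ and $\gamma a\le1/8$. Then $\mathcal L\ge b^2/8$, so $n^\alpha\mathcal L\ge u^2/32$.

The rescaled minimizers therefore stay in a compact subset of $(0,\infty)$, and they converge to the minimizer of $\Phi$. ∎
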